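# How Many Pairs Must Be Compared Offline to Post-Train an Autoregressive Log-Linear Policy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference datasets are often selected before any label is seen. Classical optimal design handles this selection when the implicit reward is linear in the parameter. A language model normalizes at every token, however, so the information in a comparison depends on the unknown optimal policy. We determine what this dependence costs for autoregressive log-linear policies with $p$ parameters, completions of length $T$, features of norm at most one, and an optimum within distance $B$ of the reference parameter. We assume realizability, bounded rewards and Bradley–Terry labels.

For $B\le1$, we construct one label-free design with which Direct Preference Optimization (DPO) succeeds on the whole parameter set, without a coverage assumption. We also prove a lower bound against every offline procedure, including those that write their own completions. Suppose $p\ge\sqrt T$, the KL coefficient and target gap are suitably small, and all problem parameters are polynomial in $T$. The worst-case label complexity is then $p^{\Theta(\log T/\log(2/B))}$ for fixed $B\le 1$. For $B=T^{-\alpha}$ with $\alpha<1/5$, it is $p^{1/\alpha\pm O(1)}$ times the usual noise factor. In both regimes the plug-in trace design can need $\exp(\Omega(B^2T))$ labels. The radius must be restricted: at $B$ of order $\log T$ the complexity is already at least $\exp(T^{1/3-o(1)})$, and for $B\ge T^{1/4}$ it is $\exp(T^{1/2\pm o(1)})$.

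## 1 Introduction

Preference labels cost much more than completions, and they are commonly ordered in one batch. Han, Goyal and Ma (2026) therefore ask which pairs should be labeled when the choice is made in advance. They show that the optimality gap of DPO under a design $D$ is governed by $\operatorname{tr}(I(\theta^\star)\Sigma_D^\dagger(\theta^\star))$. This criterion involves the unknown optimum $\theta^\star$. They propose to evaluate it at the reference parameter, and justify this when $\theta^\star$ is close enough to that parameter. The radius supplied by their proof contains the inverse square of the number of possible completions.

This leaves the motivating question open. Post-training can move a model to completions that the reference policy almost never produces. Can a moderate number of pairs, chosen in advance, be informative wherever the optimum turns out to be?

For a single softmax over whole completions with linear logits, the answer is yes. There $\Sigma_D$ does not depend on $\theta$, and the Kiefer–Wolfowitz theorem applies. A language model does not have this form, even if only its last layer is trained. Its implicit reward contains one log-partition function per token, and these do not cancel between two completions. We answer the question for this token-level model, under realizability and bounded rewards.

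**Contributions.** First, for radius $B\le1$, we give a design that works for all parameters at once. It is built from token-level cumulants up to order about $\log T/\log(1.1/B)$. Second, we show that the resulting exponent of $p$ is unavoidable when the KL coefficient and target gap are small and $p$ is polynomially related to $T$. The exponents match up to a constant factor for fixed $B$, and up to an additive constant for $B=T^{-\alpha}$ with $\alpha<1/5$. Third, we show that large radii force a stretched-exponential number of labels, and we identify the power $T^{1/2}$ for $B\ge T^{1/4}$. We also show that the plug-in design can be exponentially worse than ours, and that ours can be restricted to a sufficiently large pool drawn from the reference policy.

### 1.1 Literature Review

**Offline comparison design.** Mukherjee et al. (2024) and Scheid et al. (2024) apply optimal design to linear reward models. Kim et al. (2026) use a G-optimal design to remove coverage from the sample complexity of DPO for sequence-level linear softmax policies. These results need fixed comparison features. Han et al. (2026) allow nonlinear policies, but their implementable design has a local guarantee. We know of no earlier offline guarantee for the token-level model that avoids a coverage coefficient, which can be $e^{\Omega(B^2T)}$.

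**Adaptive exploration.** Foster, Mhammedi and Rohatgi (2025) learn token-level linear softmax policies from polynomially many adaptively chosen reward queries. Our lower bounds concern procedures that cannot adapt.

**Linear reinforcement learning.** Zanette (2021) proves exponential lower bounds for batch learning in discounted MDPs, even with the best data distribution. Weisz, Amortila and Szepesvári (2021) hide a parameter by shrinking values geometrically over successive stages, and our lower bounds borrow this idea. In our setting the learner knows every feature, there are two tokens, and for $B\le1$ all next-token probabilities stay near $1/2$. A stage therefore needs a different construction. Kane et al. (2023) prove running-time bounds of order $\exp(\tilde\Theta(\sqrt H))$ for horizon $H$, with a conditional lower bound. Theorem 2 is a label-complexity analogue, and its upper bound adapts their division of the horizon into blocks.

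**Nonlinear experimental design.** Our design controls a global criterion of the kind introduced by Pázman and Pronzato (2014). The proof combines a power-series embedding, as in Shalev-Shwartz, Shamir and Sridharan (2011), with a regularized Kiefer–Wolfowitz design, as used in kernel bandits (Camilleri, Katz-Samuels and Jamieson, 2021). Treating the Taylor remainder as generic misspecification would multiply it by the square root of the lifted dimension (Lattimore, Szepesvári and Weisz, 2020), which is too large here.

## 2 Problem definition

**Policy class.** A prompt $x$ is drawn from a distribution on a finite set $\mathcal X$. A completion $y$ consists of $T$ tokens from a vocabulary of size $V\ge2$. A prefix $s$ is a prompt followed by fewer than $T$ tokens, and $sa$ appends the token $a$. Given a reference policy $\pi_0>0$ and features $\phi(s,a)\in\mathbb R^p$, let
$$
\pi_\theta(a\mid s)=\frac{\pi_0(a\mid s)\,e^{\langle\theta,\phi(s,a)\rangle}}{Z_s(\theta)},\qquad
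\pi_\theta(y\mid x)=\prod_{t=1}^T\pi_\theta(y_t\mid x,y_{<t}),
$$
where $Z_s$ normalizes. This includes training the output layer of a frozen network. The reference parameter is $\theta=0$.

**Objective and labels.** The KL-regularized objective is
$$
J(\pi)=\mathbb E_x\big[\mathbb E_{y\sim\pi}\,r^\star(x,y)-\beta\,\mathrm{KL}(\pi(\cdot\mid x)\,\|\,\pi_0(\cdot\mid x))\big],
$$
with maximizer $\pi^\star$. Let $\mathcal E$ be the set of all within-prompt pairs $e=(x,y,y')$. Each label independently prefers $y$ with probability $\sigma(r^\star(x,y)-r^\star(x,y'))$, where $\sigma$ is the logistic function. The DPO logit (Rafailov et al., 2023) is
$$
u_\theta(e)=\beta\log\frac{\pi_\theta(y\mid x)\,\pi_0(y'\mid x)}{\pi_\theta(y'\mid x)\,\pi_0(y\mid x)}.
$$
DPO returns $\hat\pi_n=\pi_{\hat\theta}$, where $\hat\theta$ minimizes the average logistic loss $L_n$ of these logits over the set $\Theta$ defined below.

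**Experiment design problem.** A design $D$ is a distribution on $\mathcal E$ from which pairs are drawn independently. An *offline procedure* is more general. It knows everything except $r^\star$, selects any $n$ pairs before seeing labels, and then outputs any policy. It may randomize.

Let $n_{\rm off}=n_{\rm off}(p,T,V,B,\beta,\varepsilon)$ be the least $n$ such that every instance satisfying the assumptions below has an offline procedure with
$$
\Pr\big(J(\pi^\star)-J(\hat\pi)\le\beta\varepsilon\big)\ge3/4\qquad\text{for every }\theta^\star\in\Theta .
$$

**Notation.** We write $\Sigma_D(\theta)=\mathbb E_{e\sim D}[\nabla u_\theta(e)\nabla u_\theta(e)^\top]$, and $I(\theta)$ for the prompt-averaged Fisher information of $\pi_\theta$. Let $\operatorname{sp}(t)=\log(1+e^t)$. The letters $C,c$ denote positive absolute constants.

### 2.1 Regularity assumptions

**Assumption 1 (Features).** For every prefix $s$, we have $\sum_a\pi_0(a\mid s)\phi(s,a)=0$ and $\max_a\|\phi(s,a)\|_2\le1$.

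Centering the features leaves the policies unchanged, so this assumption only fixes their scale.

**Assumption 2 (Realizability and bounded rewards).** We have $\pi^\star=\pi_{\theta^\star}$ for some $\theta^\star$ in
$$
\Theta=\{\theta:\ \|\theta\|_2\le B,\ \ |u_\theta(e)|\le1\text{ for all }e\in\mathcal E\}.
$$

The labels then have logit $u_{\theta^\star}(e)$. If $\beta\le1/(4BT)$, then $\Theta$ is the whole ball. Each next-token log-probability moves by at most $2B$, while $\mathrm{KL}(\pi^\star\|\pi_0)$ can be of order $B^2T$.

## 3 Main results

**Theorem 1 (Radius at most one).** Let $0<B\le1$, under Assumptions 1 and 2.

**(i) Upper bound.** Let $k\ge1$ be an integer with
$$
(1.1/B)^k\ \ge\ 320\,T\min\{\sqrt p,\ B/\sqrt\varepsilon\},
$$
and put $d=\binom{p+k}{k}$. There is a design $D$, not depending on $\theta^\star$, under which DPO has gap at most $\beta\varepsilon$ with probability at least $1-\delta$ whenever
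$$
n\ \ge\ \frac{C\,d\,\big(p\log(2nT)+\log(1/\delta)\big)}{\beta^2\varepsilon}. \tag{1}
$$
If $(1.1/B)^k\ge320T\sqrt p$, then $D$ can be chosen so that, in addition, $I(\theta)\preceq d\beta^{-2}\Sigma_D(\theta)$ for all $\|\theta\|_2\le B$. The trace criterion is then at most $pd/\beta^2$ throughout the ball.

**(ii) Lower bound.** Let $K\ge2$ be even. If $p\ge12K$, $T\ge(C/B)^{K+3}\log^4p$, $\beta\le1/(4BT)$ and $\varepsilon\le B^2/64$, then
$$
n_{\rm off}\ \ge\ \frac1{144\,\beta^2\varepsilon}\Big(\frac p{12K}\Big)^K .
$$

**Theorem 2 (Larger radii).** Under Assumptions 1 and 2, the following hold.

**(i) Upper bound.** For every $B$, there is a design not depending on $\theta^\star$ under which DPO has gap at most $\beta\varepsilon$ with probability at least $1-\delta$, whenever (1) holds with
$$
d=V(pT)^3\exp\Big(3\sqrt{T\log V\,\log(2pT)}\Big).
$$

**(ii) Lower bound.** Let $K\ge2$ be an integer. If $p\ge2K+2$, $B\ge C\log K$, $T\ge CK^2(1+K/B^2)$, $\beta\le1/(4BT)$ and $\varepsilon\le10^{-4}$, then
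$$
n_{\rm off}\ \ge\ \frac{c}{\beta^2\varepsilon}\exp\big(cK/\log^2K\big).
$$

**Corollary 1.** Let $T\to\infty$, with $p\ge\sqrt T$ and with $p,V,B$ at most polynomial in $T$. Take $\beta=1/(4BT)$ and $\varepsilon=10^{-4}\min\{1,B^2\}$. Under Assumptions 1 and 2, the label complexity is as follows.

| Radius | $\beta^2\varepsilon\,n_{\rm off}$ |
|---|---|
| $B=T^{-\alpha}$, fixed $0<\alpha<1/5$ | between $p^{1/\alpha-6}$ and $p^{1/\alpha+3}$ |
| fixed $B\in(0,1]$ | $p^{\Theta(\log T/\log(2/B))}$ |
| $B\ge C\log T$ | at least $\exp(T^{1/3-o(1)})$ |
| $B\ge T^{1/4}$ | $\exp(T^{1/2\pm o(1)})$ |

For comparison, an oracle that draws both completions from $\pi^\star$ has $\Sigma_D(\theta^\star)=2\beta^2I(\theta^\star)$. Its trace is at most $p/(2\beta^2)$ for every $B$ and $T$.

The proofs are in Appendices A and B. Theorem 1 is proved in three steps.

**Step 1: Reduction to extrapolation.** DPO estimates the logits well in $L^2(D)$, and a uniform bound on the logit error controls the gap. It therefore suffices to find $D$ whose $L^2$ norm controls the supremum norm of every difference $u_{\theta'}-u_\theta$.

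**Step 2: The cumulant design.** We expand each log-partition function to order $k$. The polynomial part lies in a space of dimension $d$. The remainder is an inner product of two Hilbert-space vectors whose norms have a small product. A regularized D-optimal design amplifies this remainder only by $\sqrt2$.

**Step 3: A lower bound for every procedure.** We build pairs of policies $\pi_w^\pm$, indexed by a hidden word $w$, that differ at the first token. The later tokens cancel this difference in the log-likelihood ratio, except along completions that spell out $w$. The procedure may write any tokens, including very unlikely ones, so the cancellation must work along every path. We use finite differences of the logistic function to cancel the signal. A likelihood tilt then keeps the side effects of the chosen tokens from accumulating.

### 3.1 Sampling policy design

The plug-in design of Han et al. (2026) minimizes $\operatorname{tr}(I(0)\Sigma_D(0)^{-1})$, with singular designs excluded. It can fail throughout the first two regimes of Corollary 1.

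**Proposition 1.** Let $B\le1$, $B^2T\ge C$ and $\beta\le1/(4BT)$. There is an instance with $p=V=2$ satisfying Assumptions 1 and 2 with the following property. Draw
$$
n<\frac{e^{B^2(T-1)/256}}{10(T+1)}
$$
pairs from a plug-in design, or from $\pi_0\otimes\pi_0$. Then every estimator has gap above $\beta B^2/64$ with probability greater than $1/4$, for some $\theta^\star\in\Theta$.

Our design can also be restricted to a pool generated by the reference policy. The exponential factor then affects only the number of generations.

**Proposition 2.** Under Assumptions 1 and 2, let $B,\varepsilon\le1$, and let $k\ge1$ satisfy $(1.1/B)^k\ge320TB/\sqrt\varepsilon$. For each prompt, draw at least
$$
C\,T^4\varepsilon^{-2}e^{12B^2T}\big(p\log(2T/\varepsilon)+\log(|\mathcal X|/\delta)\big)
$$
independent completions from $\pi_0$. There is a label-free design on the pairs within these pools such that, if (1) holds with $d=\binom{p+k}k$, DPO has gap at most $5\beta\varepsilon$ with probability at least $1-2\delta$. The gap is measured over all completions.

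Both propositions are proved in Appendix C.

## 4 Discussion and Limitations

The results count labels. We do not give polynomial-time algorithms for computing the designs or for minimizing the nonconvex DPO loss. The lower bounds use constructed features, and the features of a trained model may be more favorable. For $1<B<C\log T$ we have no upper bound better than Theorem 2(i). In particular, it remains open whether every constant radius allows quasi-polynomial offline curation. Between $B=C\log T$ and $B=T^{1/4}$, the powers of $T$ in our two bounds do not match.

## A Proof of Theorem 1

### A.1 Step 1: Reduction to extrapolation

Fix $\theta,\theta'$ and put $v=\theta'-\theta$. For a prefix or completion $s$, let $F(s)=\log(\pi_{\theta'}(s)/\pi_\theta(s))$, with probabilities conditional on the prompt. For $e=(x,y,y')$, let
$$
F(e)=F(y)-F(y')=\big(u_{\theta'}(e)-u_\theta(e)\big)/\beta .
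$$
Write $\|F\|_\infty=\max_{e\in\mathcal E}|F(e)|$ and $\|F\|_D^2=\mathbb E_{e\sim D}F(e)^2$.

**Lemma 1.**

(a) $F(s)$ lies between $\min_aF(sa)$ and $\max_aF(sa)$, and $F(sa)-F(sa')=\langle v,\phi(s,a)-\phi(s,a')\rangle$.

(b) $\max_{s,a}|\langle v,\phi(s,a)\rangle|\le\|F\|_\infty\le4T\max_{s,a}|\langle v,\phi(s,a)\rangle|$.

(c) If $\theta=\theta^\star$, then $J(\pi^\star)-J(\pi_{\theta'})\le\beta\|F\|_\infty^2/8$.

*Proof.* Part (a) follows from $e^{F(s)}=\sum_a\pi_\theta(a\mid s)e^{F(sa)}$ and the definition of $\pi_\theta$. Iterating it gives $|F(sa)-F(sa')|\le\|F\|_\infty$. Averaging over $a'\sim\pi_0$ proves the first inequality in (b). The second holds because each token changes $F$ by at most $2\max_a|\langle v,\phi(s,a)\rangle|$.

For (c), we use the standard identity (Han et al., 2026, Lemma 1)
$$
J(\pi^\star)-J(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi\|\pi^\star). \tag{2}
$$
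Fix a prompt and let $Q_t(y)\propto\pi^\star(y)e^{tF(y)}$. Differentiating $\mathrm{KL}(Q_t\|\pi^\star)$ in $t$ gives
$$
\mathrm{KL}(\pi_{\theta'}\|\pi^\star)=\int_0^1t\operatorname{Var}_{Q_t}(F)\,dt. \tag{3}
$$
Each variance is at most $\|F\|_\infty^2/4$. ∎

**Lemma 2.** For any design $D$, with probability at least $1-\delta$, the function $F$ associated with $(\theta^\star,\hat\theta)$ satisfies
$$
\|F\|_D^2\le \frac{C\big(p\log(2nT)+\log(1/\delta)\big)}{\beta^2n}.
$$

*Proof.* By Lemma 1(b), $\Theta$ lies in the ball of radius $1/\beta$ for the seminorm $\max_{s,a}|\langle\theta,\phi(s,a)\rangle|$. A volume argument gives a $1/(4\beta Tn)$-net $\mathcal N\subseteq\Theta$ with at most $(1+8Tn)^p$ points. By Lemma 1(b) again, it approximates every $u_\theta$ uniformly to within $1/n$.

Fix $\theta\in\mathcal N$, and let $X$ be its excess loss over $\theta^\star$ on one sample. The logistic loss is 1-Lipschitz and has second derivative at least $\sigma'(1)$ on $[-1,1]$. Hence
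$$
|X|\le2,\qquad \mathbb EX^2\le\|u_\theta-u_{\theta^\star}\|_D^2\le11\,\mathbb EX .
$$
By Bernstein's inequality and a union bound, with probability at least $1-\delta$, all $\theta\in\mathcal N$ satisfy
$$
L_n(\theta)-L_n(\theta^\star)\ge\tfrac1{22}\|u_\theta-u_{\theta^\star}\|_D^2-C\log(|\mathcal N|/\delta)/n .
$$
At the net point nearest $\hat\theta$, the left side is at most $1/n$. The triangle inequality finishes the proof. ∎

### A.2 Step 2: The cumulant design

**Lemma 3.** For $e$ in a finite set, let $\xi(e)\in\mathbb R^d$, and let $\xi'(e)$ lie in the unit ball of a Hilbert space. There is a distribution $D$ such that every function $f(e)=\langle\omega,\xi(e)\rangle+\langle\omega',\xi'(e)\rangle$ satisfies
$$
\max_ef(e)^2\le2d\,\|f\|_D^2+2\|\omega'\|^2 .
$$

*Proof.* Restrict each space to the span of the given vectors. Put $z(e)=(\xi(e),\xi'(e))$ and $S=\mathbb E_D[zz^\top]$. Let $P$ be the projection onto the second component. Choose $D$ to maximize $\log\det\bar S$, where $\bar S=S+P/d$. Designs of full support make $\bar S$ positive definite, so the maximizer does too.

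Differentiating toward the point mass at $e$ gives $z(e)^\top\bar S^{-1}z(e)\le\operatorname{tr}(\bar S^{-1}S)$. Let $S'=S_{22}-S_{21}S_{11}^{-1}S_{12}$, so that $0\preceq S'\preceq S_{22}$. Block inversion gives
$$
\operatorname{tr}(\bar S^{-1}S)=\operatorname{rank}S_{11}+\operatorname{tr}\big(S'(S'+\mathrm{Id}/d)^{-1}\big)\le d+d\operatorname{tr}S_{22}\le2d .
$$
Cauchy–Schwarz now yields $f(e)^2\le2d\,(\|f\|_D^2+\|\omega'\|^2/d)$. ∎

**Lemma 4.** Let $\rho=1.1$, $B\le1$, $k\ge 1$ and $d=\binom{p+k}k$. Let $W$ be a positive definite matrix with $\|W\phi(s,a)\|_2\le1$ for all $s,a$. Every nonempty $\mathcal E'\subseteq\mathcal E$ supports a design $D$ such that, for all $\theta,\theta'$ of norm at most $B$,
$$
\max_{e\in\mathcal E'}F(e)^2\le2d\,\|F\|_D^2+2\big(160\,T(B/\rho)^k\|W^{-1}v\|_2\big)^2 .
$$

*Proof.* For a power series $f(\theta)=\sum_j\langle f_j,\theta^{\otimes j}\rangle$ with symmetric tensors $f_j$, define $\|f\|_\rho=\sum_j\rho^j\|f_j\|_{\rm HS}$. This norm is complete. It is submultiplicative because symmetrization is an orthogonal projection.

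Centering removes the linear term of $Z_s$, so $\|Z_s-1\|_\rho\le e^\rho-1-\rho<0.905$. By the geometric series, $f^{s,a}=e^{\langle\theta,\phi(s,a)\rangle}/Z_s$ satisfies
$$
\|f^{s,a}\|_\rho\le e^\rho/0.095<32 .
$$

We have $\nabla\log Z_s=\sum_a\pi_0(a\mid s)\phi(s,a)f^{s,a}$. Integrating along the segment from $\theta$ to $\theta'$ gives
$$
\log\frac{Z_s(\theta')}{Z_s(\theta)}=\sum_a\pi_0(a\mid s)\langle v,\phi(s,a)\rangle\sum_{j\ge0}\langle f^{s,a}_j,m_j\rangle,
\qquad m_j=\int_0^1(\theta+tv)^{\otimes j}dt .
$$
Here $\|m_j\|_{\rm HS}\le B^j$. The terms with $j<k$ sum to the increment of the degree-$k$ Taylor polynomial of $\log Z_s$, whose coefficients are the scaled cumulants of $\phi(s,\cdot)$.

Let $\xi(e)\in\mathbb R^d$ list the Taylor coefficients of $u_\theta(e)/\beta$ up to degree $k$. Let $\omega$ list the increments of the corresponding monomials from $\theta$ to $\theta'$. Then $F(e)=\langle\omega,\xi(e)\rangle+\langle\omega',\xi'(e)\rangle$, where
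$$
\xi'(e)=\frac1{64T}\sum_{s}\pm\sum_a\pi_0(a\mid s)\,W\phi(s,a)\otimes(\rho^jf_j^{s,a})_{j\ge k},
$$
$$
\omega'=64T\,W^{-1}v\otimes(\rho^{-j}m_j)_{j\ge k}.
$$
The outer sum runs over the $T$ prefixes of $y$ with a minus sign, and the $T$ prefixes of $y'$ with a plus sign. Thus $\|\xi'(e)\|\le1$, and
$$
\|\omega'\|\le\frac{64T(B/\rho)^k}{\sqrt{1-\rho^{-2}}}\|W^{-1}v\|_2\le160\,T(B/\rho)^k\|W^{-1}v\|_2 .
$$
Neither $\xi$ nor $\xi'$ depends on $\theta,\theta'$, so Lemma 3 applies. ∎

*Proof of Theorem 1(i).* We may assume that the features span the parameter space, by projecting onto their span. Apply Lemma 4 with $\mathcal E'=\mathcal E$, in one of two ways.

Suppose first that $(\rho/B)^k\ge320TB/\sqrt\varepsilon$. Take $W=\mathrm{Id}$. Since $\|v\|_2\le2B$,
$$
\|F\|_\infty^2\le2d\|F\|_D^2+2\varepsilon. \tag{4}
$$

Suppose instead that $(\rho/B)^k\ge320T\sqrt p$. The theorem of Kiefer and Wolfowitz (1960) gives a distribution on the features whose second moment $S$ satisfies $\phi^\top S^{-1}\phi\le p$ for every feature $\phi$. Take $W=(pS)^{-1/2}$. By Lemma 1(b), $\|W^{-1}v\|_2^2=p\,v^\top Sv\le p\|F\|_\infty^2$. The last term in Lemma 4 is then at most $\|F\|_\infty^2/2$, so
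$$
\|F\|_\infty^2\le4d\|F\|_D^2. \tag{5}
$$

In either case, Lemmas 1(c) and 2 give the gap bound.

For the last assertion, apply (5) with $\theta'=\theta+tv$ at an interior point $\theta$, divide by $t^2$, and let $t\to0$. A variance is at most one quarter of the squared range, so
$$
v^\top I(\theta)v\le\frac1{4\beta^2}\max_e\langle v,\nabla u_\theta(e)\rangle^2\le\frac d{\beta^2}\,v^\top\Sigma_D(\theta)v .
$$
Continuity extends this to the boundary of the ball. ∎

### A.3 Step 3: A lower bound for every procedure

We use one prompt, tokens $\{0,1\}$ and uniform $\pi_0$. For larger $V$, split token $0$ into identical copies. Let $w$ be uniform on a finite set, and let $\|\cdot\|_{L^2}$ refer to this distribution. Given unit vectors $U(w)$ in dimension at most $p/2$, define
$$
\|f\|_*=\min\{\|\psi\|_2:\ f(w)=\langle U(w),\psi\rangle\text{ for all }w\}.
$$

A *scheme* assigns to every prefix $s$ two functions $\eta^\pm_s(w)$ with $\|\eta_s^\pm\|_*\le B$. Let $\psi_s^\pm$ be the vectors attaining these norms, and set
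$$
\phi(s,a)=\frac{a-1/2}{B}(\psi_s^+,\psi_s^-),\qquad\theta_w^+=(BU(w),0),\qquad\theta_w^-=(0,BU(w)).
$$
Assumption 1 holds, and $\theta_w^\pm\in\Theta$ when $\beta\le1/(4BT)$. The resulting policies satisfy $\pi_w^\pm(1\mid s)=\sigma(\eta_s^\pm(w))$.

We track $\Lambda_s(w)=\log(\pi_w^+(s)/\pi_w^-(s))$. If $\eta^\pm=t\pm h/2$, then writing token $a$ adds
$$
a h-\operatorname{sp}(\eta^+)+\operatorname{sp}(\eta^-)=(a-\tfrac12)h-G(t,h) \tag{6}
$$
to $\Lambda$, where
$$
G(t,h)=\int_{-h/2}^{h/2}\big(\sigma(t+z)-\tfrac12\big)\,dz .
$$
The function $G$ is odd in $h$, and $G(0,h)=0$.

Both of our schemes begin with $\eta^\pm=\pm A_0$, where $A_0=4\sqrt\varepsilon\le1$. After this first token, $\Lambda$ is the constant $A_0$ or $-A_0$.

**Lemma 5 (Testing).** Let $\beta\le1/(4BT)$. If such a scheme has $\|\Lambda_y\|_{L^2}\le\zeta A_0$ for every completion $y$, then $n_{\rm off}\ge1/(16\zeta^2\beta^2\varepsilon)$.

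*Proof.* We have $\sigma(A_0)-\frac12\ge A_0/5$ and $2(A_0/5)^2>\varepsilon$. By (2) and Pinsker's inequality, a policy with gap at most $\beta\varepsilon$ reveals the sign in $\theta_w^\pm$ through its first-token probability. For a successful procedure, the two data laws therefore have total variation distance at least $1/2$ for each $w$. Their KL divergence is then at least $1/2$.

Bernoulli laws with logits $u,u'$ have KL divergence at most $(u-u')^2/8$. Averaged over $w$, any one pair thus contributes at most
$$
\beta^2\|\Lambda_y-\Lambda_{y'}\|_{L^2}^2/8\le8\zeta^2\beta^2\varepsilon .
$$
The law of the selected pairs does not depend on $w$ or the sign. Hence $8n\zeta^2\beta^2\varepsilon\ge1/2$. ∎

The next lemma replaces a function of one block of $w$ by a function supported at one point, with little increase in height.

**Lemma 6 (Search).** Let $w_i\in\{0,1\}^m$ be a block of $w$, let $0<\lambda\le1$, and let $R$ be odd. Use $m$ rounds of $R$ tokens, and decode one bit per round by majority. In each round, let $S_0$ and $S_1$ be the sets of strings that extend the previously decoded bits by $0$ and by $1$. Set
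$$
\eta^-(w)=\lambda\big(\mathbf 1[w_i\in S_1]-\mathbf 1[w_i\in S_0]\big).
$$
Let $\ell$ be the decoded string. Then $q=\pi_w^-(\ell=w_i)$ does not depend on $w$, and $q\ge1-me^{-R\lambda^2/13}$.

Let $z,z'$ be real functions on $\{0,1\}^m$ with $e^{z'}-1=(e^z-1)/q$. There are logits $\eta^+$ such that these $mR$ tokens, whatever their values, add exactly
$$
z'(\ell)\,\mathbf 1[w_i=\ell]-z(w_i)
$$
to $\Lambda$. The difference $\eta^+-\eta^-$ vanishes outside $S_0\cup S_1$ and is bounded by $|z'(w_i)|$. It depends on $w$ only through $z(w_i)$ and which of $S_0,S_1$ contains $w_i$.

*Proof.* If the earlier bits are correct, each token equals the next bit of $w_i$ with probability $\sigma(\lambda)\ge\frac12+\frac\lambda5$. Hoeffding's inequality gives the claims about $q$.

Define the law of these tokens under $\pi_w^+$ by the density
$$
\exp\big(z'(w_i)\mathbf 1[\ell=w_i]-z(w_i)\big)
$$
with respect to $\pi_w^-$. Its total mass is $e^{-z}(1+q(e^{z'}-1))=1$. At a prefix $s$,
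$$
\eta^+-\eta^-=\log\frac{1+(e^{z'(w_i)}-1)\,\pi_w^-(\ell=w_i\mid s1)}{1+(e^{z'(w_i)}-1)\,\pi_w^-(\ell=w_i\mid s0)} .
$$
The numerator and denominator both lie between $1$ and $e^{z'(w_i)}$. The two conditional probabilities vanish outside $S_0\cup S_1$, and are constant on each of $S_0$ and $S_1$. ∎

*Proof of Theorem 1(ii).*

**Embedding.** Let $N=2^m$ be the largest power of two with $6KN\le p$. Then $m\ge1$ and $N>p/(12K)$. Let $w=(w_1,\dots,w_K)$ with $w_i\in\{0,1\}^m$. The vector $U(w)$ has three groups of coordinates:

- the constant $1/\sqrt3$;
- $\mathbf 1[w_i=\ell]/\sqrt{3K}$, for each $i$ and each $\ell\in\{0,1\}^m$;
- $\mathbf 1[w_i\text{ starts with }\ell]/\sqrt{3Km}$, for each $i$ and each string $\ell$ of length $1,\dots,m$.

It is a unit vector with at most $3KN$ coordinates. Put $\Gamma=\sqrt{3Km}$. The constant function $1$ and each of these indicators have $\|\cdot\|_*\le\Gamma$.

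The scheme maintains a guess $\hat w$, determined by the tokens written so far and initially arbitrary. Write $\chi_i=\mathbf 1[w_i=\hat w_i]$. By the first two groups of coordinates, $\|1\|_*\le\sqrt3$, and any signed sum of distinct $\chi_i$ has $\|\cdot\|_*\le\sqrt3K$. The first token is admissible because $A_0\le B/2$.

**Parameters.** Put $\gamma=B/(4K)$ and $\lambda=B/(4\Gamma)$. Define
$$
\Phi(h)=\sum_{\nu\in\{\pm1\}^{K-1}}\Big(\prod_j\nu_j\Big)G\Big(\frac\gamma2\sum_j\nu_j,\,h\Big),
\qquad\mu=\frac{(K-1)!\,\gamma^{K-1}}{4^K}.
$$
The function $\Phi$ is continuous and odd. Lemma 7 in Appendix D shows that $|\Phi(h)|\ge\mu|h|$ for $|h|\le1/K$. Let
$$
M=\big\lceil 48K\Gamma\,2^K/(\gamma\mu)\big\rceil,
$$
and let $R$ be the least odd integer with $R\ge13\lambda^{-2}\log(2mM)$. Then $q\ge1-1/(2M)$ in Lemma 6, so $q^M\ge1/2$.

**One stage.** A stage starts from $\Lambda=A+\mathrm{Res}(w)$, where the number $A$ is determined by the prefix and $|A|\le A_0$. Initially $\mathrm{Res}=0$. We show that, whatever tokens are written, the stage at least halves $|A|$ and adds at most $|A|N^{-K/2}$ to $\|\mathrm{Res}\|_{L^2}$.

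Put $\bar b=\gamma|A|/(48K\Gamma)$, which is at most $1/8$. By the intermediate value theorem, there is $h_0$ with
$$
\Phi(h_0)=A/M,\qquad|h_0|\le|A|/(M\mu)\le2^{-K}\bar b .
$$
The stage consists of $M$ cycles followed by a reset. After $r$ cycles we maintain
$$
\Lambda=\Big(1-\frac rM\Big)A+\sum_{i=1}^Kc_i\chi_i+\mathrm{Res},\qquad|e^{c_i}-1|\le2\bar b\,q^{-r}, \tag{7}
$$
where the $c_i$ are determined by the prefix and start at zero. Each cycle has two parts.

*(a) Cancellation.* For each $i\le K$ and each $\nu\in\{\pm1\}^{K-1}$, use one token with
$$
t=\frac\gamma2\Big(\sum_{j<i}\nu_j\chi_j+\sum_{j\ge i}\nu_j\Big),\qquad h=h_0(1-\chi_i)\prod_j\nu_j .
$$
These logits are admissible, since $\|t\|_*\le\sqrt3K\gamma\le B/2$ and $\|h/2\|_*\le|h_0|\Gamma\le B/2$.

Fix $i$ and sum $G(t,h)$ over $\nu$. If $\chi_i=1$, every term is zero. If $\chi_j=0$ for some $j<i$, flipping $\nu_j$ cancels the terms in pairs. Otherwise the sum is $\Phi(h_0)=A/M$. Moreover,
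$$
\sum_i(1-\chi_i)\prod_{j<i}\chi_j=1-\mathbf 1[w=\hat w].
$$
By (6), part (a) therefore adds
$$
-\frac AM+\frac AM\mathbf 1[w=\hat w]+\sum_ib_i(1-\chi_i)
$$
to $\Lambda$. The numbers $b_i$ come from the terms $(a-\frac12)h$. They depend on the tokens but not on $w$, and $|b_i|\le\bar b$. We move the middle term into $\mathrm{Res}$. Its $L^2$ norm is $|A|N^{-K/2}/M$.

*(b) Search.* For each $i$, apply Lemma 6 to $z=c_i\chi_i+b_i(1-\chi_i)$. The two summands have disjoint supports, so their heights do not add. In cycle $r+1$ we get
$$
|e^{z'}-1|\le2\bar b\,q^{-r-1}\le4\bar b\le1/2 .
$$
Thus $z'$ is well defined and $|z'|\le8\bar b$. Setting $\hat w_i=\ell$ and $c_i=z'(\ell)$ restores (7).

For admissibility, note that $\|\eta^-\|_*\le2\lambda\Gamma=B/2$. The difference $\eta^+-\eta^-$ is a combination of the indicators of $S_0$ and $S_1$ and of the old $\chi_i$. Its coefficients are bounded by $8\bar b$, $8\bar b$ and $16\bar b$. Its norm is therefore at most $32\bar b\Gamma\le B/2$.

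*Reset.* After $M$ cycles, $\Lambda=\sum_ic_i\chi_i+\mathrm{Res}$ with $|c_i|\le8\bar b$. Since $\sigma'\ge1/6$ on $[-1,1]$, we have $G(\gamma,h)\ge\gamma h/6$ for $0\le h\le1$. We can therefore choose $h_i$ with
$$
G(\gamma,h_i)=c_i,\qquad|h_i|\le48\bar b/\gamma=|A|/(K\Gamma).
$$
For each $i$, use one token with $t=\gamma\chi_i$ and $h=h_i$. Both $\|t\|_*$ and $\|h/2\|_*$ are at most $B/2$. By (6), this token adds $(a-\frac12)h_i-c_i\chi_i$. After these $K$ tokens, $\Lambda=A'+\mathrm{Res}$ with $|A'|\le|A|/2$, as required.

**Conclusion.** Run $Km/2$ stages, and give all remaining tokens zero logits. Every completion then satisfies
$$
\|\Lambda_y\|_{L^2}\le A_02^{-Km/2}+2A_0N^{-K/2}=3A_0N^{-K/2}.
$$
Lemma 5 gives $n_{\rm off}\ge N^K/(144\beta^2\varepsilon)$.

It remains to count tokens. From $K!\ge(K/e)^K$ we get $\gamma\mu\ge(B/44)^K/K$. Hence $M\le(C/B)^K\sqrt m$ and $R\le CK^2m^{3/2}/B^3$. The number of tokens used is
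$$
1+\frac{Km}2\Big(M\big(K2^{K-1}+KmR\big)+K\Big)\le(C/B)^{K+3}m^4 .
$$
Since $m\le\log_2p$, this is at most $T$ when the constant in the theorem is large enough. ∎

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2(i).* Put $b=\lceil\sqrt{T\log(2pT)/\log V}\rceil$ and $r=\lceil T/b\rceil$. For $0\le j<r$, let $\mathcal G_j$ contain the vectors $\phi(s,a)-\phi(s,a')$ over all prefixes $s$ with at least $jb$ tokens.

Choose a basis of the span of $\mathcal G_j$, consisting of elements of $\mathcal G_j$, with maximal volume. By Cramer's rule, every element of $\mathcal G_j$ has coefficients in $[-1,1]$ in this basis. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

For each basis vector, take a prefix $s$ that produces it. List all extensions $z$ of $s$ by $b$ tokens, stopping early at length $T$. Complete each $z$ arbitrarily to $y(z)$, and pair each $y(z)$ with one fixed member of this list. Let $D$ be uniform on all these pairs. There are at most $rpV^b$ of them, so the maximum $\eta$ of $|F(e)|$ over them satisfies $\eta^2\le rpV^b\|F\|_D^2$.

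Let $\Delta_j=\max_{g\in\mathcal G_j}|\langle v,g\rangle|$ and $\Delta_r=0$. For a prefix $s$ chosen at level $j$, Lemma 1(a) gives $|F(y(z))-F(z)|\le T\Delta_{j+1}$. It also places every $F(sa)$ between the smallest and largest $F(z)$. Expanding in the basis, we obtain
$$
\Delta_j\le2p\,(\eta+T\Delta_{j+1}).
$$
Hence $\|F\|_\infty\le2T\Delta_0\le4(2pT)^r\eta$. Substituting $b$ and $r$ gives $\|F\|_\infty^2\le64d\,\|F\|_D^2$ for the stated $d$. Lemmas 1(c) and 2 finish the proof. ∎

*Proof of Theorem 2(ii).* We use the framework of Section A.3, with $w\in\{0,1\}^K$ and
$$
U(w)=2^{-1/2}\big(1,\ (2w-\mathbf 1)/\sqrt K\big).
$$
Here $\|1\|_*\le\sqrt2$, and any function $f$ of one bit has $\|f\|_*\le\sqrt{2K}\max|f|$. A stage again starts from $\Lambda=A+\mathrm{Res}$, now with $|A|\le A_0\le0.04$.

*Search.* Apply Lemma 6 to each bit, with $m=1$, $z\equiv A/K$ and $\lambda=\min\{1,B/(2\sqrt{2K})\}$. Take $R$ to be the least odd integer with $R\ge30/\lambda^2$. Then $q\ge0.9$ and $|z'|\le1.2|A|/K$. Both $\|\eta^-\|_*$ and $\|\eta^+-\eta^-\|_*$ are at most $B/2$.

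Let $\ell_1,\dots,\ell_K$ be the decoded bits. The term $A$ has now been replaced by $A_1(1+X(w))$, where
$$
A_1=Kz'/2,\qquad|A_1|\le0.6|A|,\qquad X(w)=\frac1K\sum_i(2\ell_i-1)(2w_i-1).
$$

*Cancellation.* Let $L=32(1+\log K)$ and $t=LX(w)$. Apply Lemma 8 in Appendix D with $\kappa=A_1/L$, obtaining $\tau_j,\tau_j'$ and $g$. Use $K$ tokens with $\eta^+=t-\tau_j$ and $\eta^-=t-\tau_j'$. Since $\|X\|_*\le\sqrt2$, these logits have norm at most $\sqrt2(L+\log(3K^2))\le B$.

By (6), tokens $a_1,\dots,a_K$ add $A_2-A_1X+E$ to $\Lambda$, where
$$
A_2=\sum_ja_j(\tau_j'-\tau_j)-g(0),\qquad E=\kappa t-g(t)+g(0).
$$
Because $0\le\operatorname{sp}'\le1$, we have $|A_2|\le\sum_j|\tau_j-\tau_j'|\le|A_1|/4$. Because $\tanh(1/2)<1/2$, Lemma 8 gives
$$
|E|\le|A|\big(4^{-K}+\mathbf 1[|X|>1/L]\big).
$$
For fixed tokens, $X$ is an average of $K$ independent signs. Hoeffding's inequality gives $\|E\|_{L^2}\le3|A|e^{-K/(4L^2)}$. We move $E$ into $\mathrm{Res}$. The new constant is $A_1+A_2$, whose absolute value is at most $\frac34|A|$.

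Run $K$ stages and pad with zero logits. This uses $1+K^2(R+1)\le CK^2(1+K/B^2)$ tokens before padding. Lemma 5 then applies with $\zeta=13e^{-K/(4L^2)}$. ∎

*Proof of Corollary 1.* For $B\le1$ we have $B/\sqrt\varepsilon=100$ and $d\le(p+1)^k$.

For the first row, take $k=\lfloor1/\alpha\rfloor+1$. Let $K$ be the largest even integer with $\alpha(K+3)<1$, so that $K\ge\max\{2,1/\alpha-5\}$. Both parts of Theorem 1 apply for large $T$.

For the second row, take $k$ and $K$ of order $\log T/\log(2/B)$, and note that eventually $p/(12K)\ge\sqrt p$.

For the last two rows, apply Theorem 2 with $K=\lfloor cT^{1/3}\rfloor$ and $K=\lfloor cT^{1/2}\rfloor$, respectively. ∎

## C Proofs for Section 3.1

*Proof of Proposition 1.* Use one prompt, tokens $\pm1$ and uniform $\pi_0$. Put $H=T-1$. The first $H$ tokens have features $(a,0)$. Call a completion *active* if the sum of these tokens lies in $[BH/8,\,3H/4]$. The last token has feature $(0,a)$ on active completions, and zero otherwise.

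Let $q$ be the reference probability of being active. Then $0<q\le e^{-B^2H/128}\le1/4$ and $I(0)=\operatorname{diag}(H,q)$.

Let $\mu$ be the mass that a design gives to pairs containing an active completion. The token sums in such a pair differ by at most $7H/4$, so $\Sigma_D(0)_{11}\le4\beta^2H^2(1-15\mu/64)$. It follows that
$$
\operatorname{tr}\big(I(0)\Sigma_D(0)^{-1}\big)\ge\frac H{\Sigma_D(0)_{11}}\ge\frac{1+\mu/5}{4\beta^2H}.
$$
Now consider a second design. It gives mass $1-\sqrt q$ to the pair of constant completions, and mass $\sqrt q$ to two active completions that differ only at the last token. Its trace is at most $(1+(H+2)\sqrt q)/(4\beta^2H)$. Every plug-in design therefore has $\mu\le5(T+1)\sqrt q$. So does $\pi_0\otimes\pi_0$, for which $\mu\le2q$.

Take $\theta^\pm=(B/2,\pm B/2)$. Only pairs containing an active completion distinguish these parameters, so the data laws have total variation distance at most $n\mu<1/2$.

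Under either policy, each of the first $H$ tokens has mean $\tanh(B/2)\in[0.46B,\,1/2]$. Since $B^2T\ge C$, a completion is active with probability at least $1/2$. The two policies are thus at total variation distance at least $0.23B$. By (2) and Pinsker's inequality, no policy has gap at most $\beta B^2/64$ for both. The two failure probabilities therefore sum to more than $1/2$. ∎

*Proof of Proposition 2.* Apply Lemma 4 to the pairs within the pools, with $W=\mathrm{Id}$. Let $F$ correspond to $(\theta^\star,\hat\theta)$. As in (4), Lemma 2 shows that $|F(e)|\le2\sqrt\varepsilon$ on all these pairs, with probability at least $1-\delta$.

Put $\gamma=\varepsilon^2e^{-12B^2T}/(256T^4)$. Take a Euclidean $\sqrt\varepsilon/(8T)$-net of the ball, with at most $(1+16T/\sqrt\varepsilon)^p$ points. By Lemma 1(b), some pair of net points gives a function $F^\sharp$ with $|F-F^\sharp|\le\sqrt\varepsilon$ on $\mathcal E$.

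Split each pool into independent pairs. If $|F^\sharp|>3\sqrt\varepsilon$ has probability above $\gamma$ under $\pi_0\otimes\pi_0$, then $j$ independent pairs miss this event with probability at most $e^{-\gamma j}$. Take a union bound over prompts and pairs of net points. With overall probability at least $1-2\delta$, every prompt satisfies
$$
(\pi_0\otimes\pi_0)\big(|F|>4\sqrt\varepsilon\big)\le\gamma .
$$

Hoeffding's lemma, applied token by token, gives
$$
\|\pi_\theta/\pi_0\|_{L^2(\pi_0)}\le e^{B^2T}\ \ \text{for }\|\theta\|_2\le B,\qquad\mathrm{KL}(\pi^\star\|\hat\pi_n)\le2B^2T .
$$
By Jensen's inequality and the AM–GM inequality, the measures in (3) satisfy $Q_t\le e^{2B^2T}((1-t)\pi^\star+t\hat\pi_n)$. Hence $\|Q_t/\pi_0\|_{L^2(\pi_0)}^2\le e^{6B^2T}$.

Since $|F(e)|\le8T$, Cauchy–Schwarz gives
$$
2\operatorname{Var}_{Q_t}(F)=\mathbb E_{Q_t\otimes Q_t}F(e)^2\le16\varepsilon+64T^2e^{6B^2T}\sqrt\gamma=20\varepsilon .
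$$
Equations (2) and (3) now bound the gap by $5\beta\varepsilon$. ∎

## D Technical lemmas

**Lemma 7 (Finite differences of the logistic function).** Let $K\ge2$ be even and $0<\gamma\le1/(4K)$. With $\Phi$ and $\mu$ as in Section A.3, we have $|\Phi(h)|\ge\mu|h|$ for $|h|\le1/K$.

*Proof.* Write $\Phi(h)=\int_{-h/2}^{h/2}\Psi(z)\,dz$, where
$$
\Psi(z)=\sum_{l=0}^{K-1}(-1)^{K-1-l}\binom{K-1}l\sigma(z+t_l),\qquad t_l=\gamma\Big(l-\frac{K-1}2\Big).
$$
The partial fraction expansion of $\tanh$ gives
$$
\sigma(t)-\tfrac12=2\sum_{j=1,3,5,\dots}\operatorname{Re}\frac1{t-\mathrm i\pi j}.
$$
The same finite difference, applied to $1/\zeta$, equals $(-1)^{K-1}(K-1)!\,\gamma^{K-1}/\prod_l(\zeta+t_l)$. Pairing $t_l$ with $-t_l$, we obtain
$$
\Psi(z)=\pm2(K-1)!\,\gamma^{K-1}\sum_{j=1,3,5,\dots}\operatorname{Re}\prod_{t_l>0}W_{j,l}^{-1},
\qquad W_{j,l}=\pi^2j^2+t_l^2-z^2+2\mathrm i\pi jz .
$$
The sign depends only on $K$.

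For $|z|\le1/K$, each $W_{j,l}$ has argument at most $|z|$ in absolute value. Each product has $K/2$ factors, so its argument is at most $1/2$ in absolute value. Its real part is therefore at least half its modulus. Keeping only $j=1$, where $|W_{1,l}|\le16$, shows that $\Psi$ has constant sign and $|\Psi(z)|\ge\mu$. ∎

The last lemma uses the classical Padé approximant to $z^\kappa$ at $z=1$.

**Lemma 8.** Let $K\ge2$ and $|\kappa|\le1/2$. There are real numbers $\tau_j,\tau_j'$ for $1\le j\le K$, each of absolute value at most $\log(3K^2)$, such that
$$
\sum_j|\tau_j-\tau_j'|\le8|\kappa|(1+\log K),
$$
and the function $g(t)=\sum_j[\operatorname{sp}(t-\tau_j)-\operatorname{sp}(t-\tau_j')]$ satisfies
$$
|g'(t)-\kappa|\le|\kappa|\tanh(t/2)^{2K}\qquad\text{for all real }t .
$$

*Proof.* The case $\kappa=0$ is trivial, and swapping the two lists changes the sign of $\kappa$. So assume $\kappa>0$, and let
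$$
P(z)=\sum_{j=0}^K\binom{K+\kappa}j\binom{K-\kappa}{K-j}z^j,\qquad Q(z)=z^KP(1/z).
$$
With $z=(x-1)/(x+1)$, multiplying $P$ and $Q$ by $((x+1)/2)^K$ gives the Jacobi polynomials $P_K^{(-\kappa,\kappa)}(x)$ and $P_K^{(\kappa,-\kappa)}(x)$. For parameters above $-1$, the zeros of a Jacobi polynomial are simple and lie in $(-1,1)$. Each zero decreases in the first parameter and increases in the second. See Szegő (1975, formula (4.3.2) and Theorems 3.3.1 and 6.21.1).

The ordered zeros of $P$ and $Q$ can thus be written as $-e^{\tau_j}$ and $-e^{\tau_j'}$, with all differences $\tau_j'-\tau_j$ of one sign. By the definition of $Q$, we have $\{\tau_j'\}=\{-\tau_j\}$. Vieta's formulas give
$$
\sum_je^{\tau_j}=\frac{K(K-\kappa)}{1+\kappa},\qquad
\sum_je^{-\tau_j}=\frac{K(K+\kappa)}{1-\kappa},\qquad
\sum_j|\tau_j-\tau_j'|=2\sum_{j=1}^K\log\frac{j+\kappa}{j-\kappa}.
$$
These imply the first two claims.

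Up to a nonzero constant factor, $P(z)-z^\kappa Q(z)$ is the divided difference of $x\mapsto z^x$ at the $2K+2$ nodes $0,\dots,K,\kappa,\dots,K+\kappa$. It therefore vanishes to order $2K+1$ at $z=1$.

Since $g(t)$ equals $\log(P/Q)(e^t)$ up to an additive constant, with $z=e^t$ we have
$$
(g'(t)-\kappa)PQ=z(P'Q-PQ')-\kappa PQ .
$$
The right side is a polynomial of degree at most $2K$ that vanishes to order $2K$ at $z=1$. Evaluating at $z=0$ identifies it as $-\kappa P(0)Q(0)(z-1)^{2K}$. Finally,
$$
\frac{P(z)Q(z)}{P(0)Q(0)}=\prod_j(1+ze^{\tau_j})(1+ze^{-\tau_j})\ge(1+z)^{2K},
$$
and $(z-1)/(z+1)=\tanh(t/2)$. ∎
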